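# INFERENCE NOISE AS INFORMATION IN COMPETING NETWORK LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two networks of agents learn the equilibrium of a stochastic zero-sum game while revealing only their strategies to each other. In the adapt-then-combine and infer-then-combine (ATC-ITC) strategy, each team also samples its opponent's gradient, and the resulting noise has been regarded as the price of faster convergence. We ask whether these samples can instead make the teams more accurate than *perfect observation* of each other would. We show that they can, to first order in the step size $\mu$, when the cross-team weights are of order $\mu$. For equally informed teams that listen to each other at equal rates, ATC-ITC strictly beats perfect observation in every strongly monotone game with nonzero coupling, while competing diffusion (CD) is strictly worse. Under strong coupling, ATC-ITC approaches a fusion center holding the samples of both teams, so its advantage can be arbitrarily large. For isotropic quadratic games, we also find the exact minimum error of all linear time-invariant strategies that keep the speed of gradient play. It is given by an arithmetic-geometric mean, and tuned ATC-ITC is within 3% of it as $\mu\to0$.

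***Index Terms***— Competing networks, diffusion learning, excess risk, information pooling

## 1. INTRODUCTION

In a competing networks problem, agents cooperate within a team and play against another team, which they observe through a few links. The CD strategy [3] spreads these observations by averaging, and the work [4] analyzed its stability and mean-square deviation. For zero-sum games, ATC-ITC [2] adds a local gradient step that predicts the opponent's move.

Zhao, Cai, and Sayed [1] joined the two methods through an inference factor $\kappa$, with $\kappa=0$ for CD and $\kappa=1$ for ATC-ITC. Their steady-state bound scales as $(1+\kappa^2)\mu$, which led them to switch inference off after the transient. Wei and Wang [5] then studied the quadratic test game of [1]. They traced the observed loss to a heterogeneity bias of squared size $\mathcal O(\mu^2)$, and identified the ratio of step size to cross-team weight as a governing parameter. They also found numerically that the noise part of the error is 6.4% smaller for ATC-ITC than for CD. This is the closest result to ours. It concerns one game, and it does not separate the removal of CD's lag from a gain of information.

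Under inference, every partial gradient is sampled by both teams, although the teams never exchange gradients. *Can the second set of samples reach the strategies that are played, and how much of it can be used?*

Our contributions are as follows: 1) For equally informed teams with weak links of equal strength, we prove the strict first-order ordering of excess risks

$$\text{pooled samples}<\text{ATC-ITC}<\text{perfect observation}<\text{CD}.$$

It holds for nonquadratic games, heterogeneous agents, and directed graphs; 2) Under strong coupling, ATC-ITC approaches the pooled performance for teams of any sizes $K_1,K_2$. With identical isotropic noise at all agents, it then improves on perfect observation by a factor approaching $(K_1+K_2)^2/(2K_1K_2)$; 3) For a family that contains the test game of [1], we determine the optimal accuracy of linear strategies at a given speed and construct a strategy that attains it.

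## 2. PROBLEM FORMULATION

### 2.1. Network Formulation

Team $t\in\{1,2\}$ has $K_t$ agents, indexed by $\mathcal N^{(t)}$, and $K=K_1+K_2$. It combines its own strategies through $A^{(t)}=[a_{\ell k}]$. Information about opponents travels through $C=[c_{\ell k}]\in\mathbb R^{K\times K}$, whose diagonal blocks are $C^{(1)},C^{(2)}$.

**Assumption 1 (Connectivity).** *The matrices $A^{(1)},A^{(2)},C$ are left-stochastic. The first two are primitive, and $C$ is irreducible.* □

Let $p_k>0$ be the entries of the Perron vectors $p^{(t)}=A^{(t)}p^{(t)}$, which sum to one in each team. We consider two regimes as $\mu\to0$. The links are *fixed* if $C$ does not depend on $\mu$. They are *weak* if

$$C=\operatorname{diag}\{A^{(1)},A^{(2)}\}+\mu\Gamma \tag{1}$$

for a fixed $\Gamma=[\gamma_{\ell k}]$. In that case we define the *listening rates*

$$\lambda_t\triangleq\sum_{k\in\mathcal N^{(t)}}\sum_{\ell\notin\mathcal N^{(t)}}p_k\gamma_{\ell k}>0. \tag{2}$$

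Any pair of rates can be realized on any admissible graph, by mixing the columns of a given $C$ with those of $\operatorname{diag}\{A^{(1)},A^{(2)}\}$. In the experiment of [1], the cross-team weights are comparable to $\mu$ (see Section 5).

### 2.2. Two-Network Game Setting

The teams choose $x\in\mathbb R^{M_1}$ and $y\in\mathbb R^{M_2}$, and Team $t$ minimizes $J^{(t)}=\sum_{k\in\mathcal N^{(t)}}p_kJ_k$. The game is zero-sum, with $J\triangleq J^{(1)}=-J^{(2)}$. Write $z=[x;y]\in\mathbb R^M$. Let $P,Q$ be the projectors onto the $x$ and $y$ coordinates, and let $\Theta=P-Q$.

Put $F_k=\Theta\nabla J_k$ in Team 1 and $F_k=-\Theta\nabla J_k$ in Team 2. In *each* team, $\sum_kp_kF_k=F\triangleq\Theta\nabla J$.

**Assumption 2 (Game).** *Each $F_k$ is Lipschitz. The map $F$ is $\nu$-strongly monotone and is differentiable at its unique zero $z^\star$, the Nash equilibrium.* □

The Jacobian of $F$ at $z^\star$ has the form

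$$H=S+N,\qquad S=\begin{bmatrix}S_x&0\\0&S_y\end{bmatrix}\succeq\nu I,\qquad N=\begin{bmatrix}0&B\\-B^\top&0\end{bmatrix}. \tag{3}$$

Here $S$ is symmetric, and we call $B=\nabla^2_{xy}J(z^\star)$ the *coupling*. Note that $\Theta H\Theta=H^\top$.

## 3. A FIRST-ORDER ANALYTICAL FRAMEWORK

**Learning recursion:** Let $D_1=P+\kappa Q$ and $D_2=\kappa P+Q$. In the algorithm of [1], each agent $k\in\mathcal N^{(t)}$ computes

$$\psi_{k,i}=z_{k,i-1}-\mu D_t\big(F_k(z_{k,i-1})+s_{k,i}\big), \tag{4}$$

where $s_{k,i}$ is gradient noise. An agent of Team 1 then sets

$$Pz_{k,i}=\sum_{\ell\in\mathcal N^{(1)}}a_{\ell k}P\psi_{\ell,i},\qquad
Qz_{k,i}=\sum_{\ell\in\mathcal N^{(1)}}c_{\ell k}Q\psi_{\ell,i}+\sum_{\ell\in\mathcal N^{(2)}}c_{\ell k}Qz_{\ell,i}. \tag{5}$$

Team 2 does the same, with the teams and the projectors exchanged.

**Performance measure:** The centroid of the played strategies is

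$$z_{c,i}=\sum_{k\in\mathcal N^{(1)}}p_kPz_{k,i}+\sum_{k\in\mathcal N^{(2)}}p_kQz_{k,i}.$$

Write $\operatorname{avg}(a_i)=\limsup_{T\to\infty}T^{-1}\sum_{i<T}\mathbb E a_i$. The steady-state *excess risk* is

$$\mathrm{ER}\triangleq\operatorname{avg}\mathcal E(z_{c,i}),\qquad \mathcal E(z)\triangleq J(x,y^\star)-J(x^\star,y). \tag{6}$$

This is the total loss of the two teams against equilibrium opponents. We have $\mathcal E(z^\star+v)=\frac12v^\top Sv+o(\|v\|^2)$ and $\frac\nu2\|v\|^2\le\mathcal E(z^\star+v)\le c\|v\|^2$. Throughout, $c$ denotes constants independent of $\mu$ and $i$.

**Reference recursions:** Let $n_i^t=\sum_{k\in\mathcal N^{(t)}}p_ks_{k,i}$. We compare against centralized gradient play,

$$z_i=z_{i-1}-\mu\big(F(z_{i-1})+\eta_i\big). \tag{7}$$

Under *perfect observation*, each team knows its opponent's current strategy and uses its own samples, so $\eta_i=Pn_i^1+Qn_i^2$. Under *pooling*, a fusion center uses $\eta_i=\alpha_1n_i^1+\alpha_2n_i^2$, where $\alpha_t>0$ and $\alpha_1+\alpha_2=1$.

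**Reduced variables:** For fixed links, set

$$v=z_c-z^\star,\qquad\delta=\operatorname{col}\{z_k-z_c\},\qquad\Phi(v)=F(z^\star+v),\qquad\eta=Pn^1+Qn^2.$$

For weak links, set $v^t=\sum_{k\in\mathcal N^{(t)}}p_kz_k-z^\star$ and $v=[v^1;v^2]$. Let $\delta$ collect the deviations of the $z_k$ from their own team's average, and set

$$\Phi(v)=\begin{bmatrix}D_1F(z^\star+v^1)+\lambda_1Q(v^1-v^2)\\ D_2F(z^\star+v^2)+\lambda_2P(v^2-v^1)\end{bmatrix},\qquad \eta=\begin{bmatrix}D_1n^1\\D_2n^2\end{bmatrix}. \tag{8}$$

We also write $\Lambda=\lambda_2P+\lambda_1Q$.

## 4. PERFORMANCE ANALYSIS

### 4.1. Assumptions

**Assumption 3 (Gradient noise).** *The initial state has finite fourth moments. Given the past, $s_i=\operatorname{col}\{s_{k,i}\}$ has zero mean and a uniformly bounded fourth moment. The conditional covariance of $[n_i^1;n_i^2]$ is a fixed function of $\operatorname{col}\{z_{k,i-1}\}$. This function is continuous at the state where all $z_k=z^\star$, and there it equals $\operatorname{diag}\{R_1,R_2\}\succ0$.* □

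Assumptions 1–3 are in force throughout Section 4.2. No bound on gradient disagreement is needed. Define

$$e_{\rm obs}\triangleq\tfrac14\operatorname{Tr}(PR_1+QR_2).$$

For comparisons with pooling, we will assume proportional covariances and write

$$R_t=R/\alpha_t,\qquad e_{\rm pool}\triangleq\tfrac14\operatorname{Tr}R. \tag{9}$$

For example, independent agents with a common noise covariance and uniform $p^{(t)}$ give $\alpha_t=K_t/K$.

### 4.2. Main Results

We begin by reducing the network to a linear model. The two lemmas below adapt standard tools, namely the centroid decomposition [6], aggregation of weakly coupled systems [7], and the weak convergence method [8].

**Lemma 1.** *Let $\chi_i=1+\|v_{i-1}\|+\|\delta_{i-1}\|+\|s_i\|$. In both regimes, there are a norm $\|\cdot\|_*$ and a constant $\beta<1$ such that*

$$\begin{gathered}v_i=v_{i-1}-\mu\Phi(v_{i-1})-\mu\eta_i+\mu\rho_i,\\ \|\rho_i\|\le c\|\delta_{i-1}\|+c\mu\chi_i,\qquad\|\delta_i\|_*\le\beta\|\delta_{i-1}\|_*+c\mu\chi_i.\end{gathered} \tag{10}$$

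*Proof.* Lipschitz continuity gives $\psi_{k,i}-z_{k,i-1}=\mathcal O(\mu\chi_i)$. Moving the argument of $F_k$ to the relevant average costs $\mathcal O(\|\delta_{i-1}\|)$.

For fixed links, averaging the played coordinates with weights $p_k$ gives the recursion for $v_i$. Up to $\mathcal O(\mu\chi_i)$, the vector $\delta_i$ evolves by a block triangular matrix with diagonal blocks $A^{(t)\top}-\mathbb 1p^{(t)\top}$ and $C^{(t)\top}$, each tensored with an identity. These blocks have spectral radius below one by Assumption 1, which provides the norm.

For weak links, the columns of $\Gamma$ sum to zero. Hence, for $k\in\mathcal N^{(1)}$,

$$z_{k,i}=\sum_{\ell\in\mathcal N^{(1)}}a_{\ell k}\psi_{\ell,i}+\mu\sum_{\ell\in\mathcal N^{(1)}}\gamma_{\ell k}Q(\psi_{\ell,i}-z^\star)+\mu\sum_{\ell\in\mathcal N^{(2)}}\gamma_{\ell k}Q(z_{\ell,i}-z^\star).$$

Up to $\mathcal O(\|\delta_{i-1}\|+\mu\chi_i)$, the vectors in the last two sums equal $Qv^1_{i-1}$ and $Qv^2_{i-1}$, respectively. Averaging with weights $p_k$ gives the first row of (8). These two terms are also $\mathcal O(\mu\chi_i)$, so up to this error the deviations evolve by $A^{(1)\top}-\mathbb 1p^{(1)\top}$. Team 2 is treated in the same way. □

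Let $\mathcal H$ be the Jacobian of $\Phi$ at $0$, and let $\mathcal R$ be the covariance of $\eta_i$ at equilibrium. Define the symmetric matrix $W$ by $v^\top Wv=\frac12(z_c-z^\star)^\top S(z_c-z^\star)$.

**Lemma 2.** *Suppose that, along a sequence $\mu\to0$,*

$$\operatorname{avg}\|v_i\|^2\le c\mu,\qquad\operatorname{avg}(\|\delta_i\|^2+\|\rho_i\|^2)\le c\mu^2. \tag{11}$$

*Then there are a subsequence and a matrix $\Pi\succeq0$ with*

$$\mathcal H\Pi+\Pi\mathcal H^\top=\mathcal R,\qquad\liminf\mathrm{ER}/\mu\ge\operatorname{Tr}(W\Pi). \tag{12}$$

*If also $\operatorname{avg}\|v_i\|^4\le c\mu^2$, then $\mathrm{ER}/\mu\to\operatorname{Tr}(W\Pi)$ along this subsequence.*

*Proof.* For each $\mu$, choose $T\ge\mu^{-2}$ so that the $T$-step averages obey the assumed bounds with constant $2c$, and the average excess risk is within $\mu^2$ of ER. Let $\pi_\mu$ be the average of the laws of $\xi_i=v_i/\sqrt\mu$ over $0\le i<T$. By (11), a subsequence converges weakly to a law $\pi$ with a finite second-moment matrix $\Pi$.

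Write $\xi_i-\xi_{i-1}=-\sqrt\mu\,\eta_i+d_i$, where $d_i=\sqrt\mu(\rho_i-\Phi(v_{i-1}))$ has average mean square $\mathcal O(\mu^2)$. For smooth, compactly supported $g$, Taylor expansion at $\xi_{i-1}$ gives

$$g(\xi_i)-g(\xi_{i-1})=\nabla g^\top(d_i-\sqrt\mu\,\eta_i)+\tfrac\mu2\eta_i^\top\nabla^2g\,\eta_i+\mathcal O\big(\mu^{3/2}\|\eta_i\|^3+\sqrt\mu\|\eta_i\|\|d_i\|+\|d_i\|^2\big).$$

Take expectations, average over $1\le i\le T$, and divide by $\mu$. The left side telescopes and tends to zero. The term linear in $\eta_i$ has mean zero. The remainder and the term in $\rho_i$ contribute $\mathcal O(\sqrt\mu)$.

Moreover, $\Phi(\sqrt\mu\,\xi)/\sqrt\mu\to\mathcal H\xi$ locally uniformly. The conditional covariance of $\eta_i$ is bounded, and it tends to $\mathcal R$ in probability under the averaged law. Therefore

$$\int\big(\tfrac12\operatorname{Tr}(\mathcal R\nabla^2g)-\nabla g^\top\mathcal H\xi\big)\,d\pi=0.$$

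Apply this to each quadratic monomial times a smooth cutoff at radius $r$, and let $r\to\infty$. The integrands are bounded by $c(1+\|\xi\|^2)$, so dominated convergence gives the equation in (12).

Finally, $\mathcal E(z_c)/\mu$ lies between $0$ and $c\|\xi\|^2$ and tends to $\xi^\top W\xi$ locally uniformly. Fatou's lemma gives the inequality in (12). The fourth-moment bound gives uniform integrability, and hence convergence. □

Call $\mathcal H$ *stable* if its eigenvalues have positive real parts. In that case $\Pi$ is unique. For weak links and any decomposition $\mathcal R=\sum_jr_jr_j^\top$,

$$\operatorname{Tr}(W\Pi)=\frac12\sum_j\int_0^\infty z_j^\top Sz_j\,d\tau,\qquad z_j(\tau)=[P\ \ Q]\,e^{-\mathcal H\tau}r_j. \tag{13}$$

Denote this value by $e_{\rm ITC}$ for $\kappa=1$ and by $e_{\rm CD}$ for $\kappa=0$. Set it to $\infty$ if $\mathcal H$ is not stable.

In the linear model $\dot v=-\mathcal Hv$, we write $z=Pv^1+Qv^2$ for the error of the played strategies and $\hat z=Qv^1+Pv^2$ for that of the estimated ones. With $w=z-\hat z=\Theta(v^1-v^2)$, the model becomes

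$$\kappa=0:\qquad \dot z=-Sz-N\hat z,\qquad\dot{\hat z}=\Lambda(z-\hat z), \tag{14}$$

$$\kappa=1:\qquad \dot z=-Hz+Nw,\qquad\dot w=-(H^\top+\Lambda)w. \tag{15}$$

**Theorem 1 (First-order excess risk).** *As $\mu\to0$:*

*(a) With fixed links, $\mathrm{ER}/\mu\to e_{\rm obs}$ for every $\kappa\ge0$.*

*(b) With weak links and $\kappa=1$, $\mathrm{ER}/\mu\to e_{\rm ITC}<\infty$.*

*(c) With weak links and $\kappa=0$, $\liminf\mathrm{ER}/\mu\ge e_{\rm CD}$. If $F$ is affine, then $\mathrm{ER}/\mu\to e_{\rm CD}$.*

*Proof.* Suppose first that some $X\succ0$ and $\nu'>0$ satisfy

$$v^\top X\Phi(v)\ge\nu'|v|^2\quad\text{for all }v,\qquad\text{where }|v|^2\triangleq v^\top Xv. \tag{16}$$

Linearizing shows that $\mathcal H$ is stable. Also, $|v-\mu\Phi(v)|\le(1-\mu\nu'/2)|v|$ for small $\mu$. For any vector $a$ determined by the past, expanding the fourth power gives $\mathbb E[\,|a-\mu\eta_i|^4\mid\text{past}]\le(|a|^2+c\mu^2)^2$.

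Let $V_i=\max\{\sqrt\mu,(\mathbb E|v_i|^4)^{1/4}\}$ and $\Delta_i=(\mathbb E\|\delta_i\|_*^4)^{1/4}$. For small $\mu$ and a fixed $\beta'<1$, Minkowski's inequality and (10) yield

$$V_i\le(1-\tfrac{\mu\nu'}3)V_{i-1}+c_1\mu\Delta_{i-1}+c\mu^{3/2},\qquad\Delta_i\le\beta'\Delta_{i-1}+c\mu(1+V_{i-1}).$$

Thus $V_i+2c_1\mu\Delta_i/(1-\beta')$ contracts by the factor $1-\mu\nu'/4$, up to an additive term $c\mu^{3/2}$. It follows that $\limsup V_i\le c\sqrt\mu$ and then $\limsup\Delta_i\le c\mu$. All hypotheses of Lemma 2 hold along every sequence, so $\mathrm{ER}/\mu\to\operatorname{Tr}(W\Pi)$.

(a) Condition (16) holds with $X=I$. The trace of the equation in (12) gives $2\operatorname{Tr}(S\Pi)=\operatorname{Tr}\mathcal R=4e_{\rm obs}$.

(b) Let $u=v^1-v^2$ and $|v|^2=\|v^1\|^2+(\lambda_1/\nu)^2\|u\|^2$. Strong monotonicity gives

$$v^\top X\Phi(v)\ge\nu\|v^1\|^2-\lambda_1\|v^1\|\|u\|+\tfrac{\lambda_1^2}{\nu}\|u\|^2\ge\tfrac\nu2|v|^2.$$

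(c) We may assume that the lower limit is finite, and we pass to a sequence attaining it. Then $\operatorname{avg}\|z_{c,i}-z^\star\|^2\le c\mu$. Write $\|a\|_T^2=T^{-1}\sum_{i<T}\mathbb E\|a_i\|^2$. Since $\kappa=0$,

$$\hat z_i=(I-\mu\Lambda)\hat z_{i-1}+\mu\Lambda(z_{c,i-1}-z^\star)+\mathcal O(\mu\|\rho_i\|).$$

Together with (10), this gives, up to terms that vanish as $T\to\infty$,

$$\|\hat z\|_T\le c\|z_c-z^\star\|_T+c\|\rho\|_T,\qquad\|\delta\|_T+\|\rho\|_T\le c\mu(1+\|v\|_T).$$

For small $\mu$ these bounds imply (11), so (12) holds for some $\Pi\succeq0$.

Let $\ell^*$ be a left eigenvector of $\mathcal H$ with eigenvalue $\theta$. Then $2\operatorname{Re}\theta\cdot\ell^*\Pi\ell=\ell^*\mathcal R\ell$. If $\operatorname{Re}\theta\le0$, the $z$-part of $\ell$ must vanish, because $\mathcal R$ is positive definite on that block. By (14), its $\hat z$-part is then annihilated by $\Lambda$, which is impossible. Hence $\mathcal H$ is stable, and the lower bound follows.

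If $F$ is affine and $\mathcal H$ is stable, then (16) holds with the solution of $\mathcal H^\top X+X\mathcal H=I$. □

Part (a) serves as a baseline and is in line with the fixed-network analyses [4, 6]. Its proof also applies to (7), where it gives the limits $e_{\rm obs}$ under perfect observation and $e_{\rm pool}$ under pooling. We now compare the four constants.

**Theorem 2 (CD never beats perfect observation).** *For all listening rates, $e_{\rm CD}\ge e_{\rm obs}$. The inequality is strict if $B\ne0$.*

*Proof.* We may assume that (14) is stable. Write $PR_1P+QR_2Q=\sum_jr_jr_j^\top$, with each $r_j$ in the range of $P$ or of $Q$. Consider the trajectory with $z(0)=r_j$ and $\hat z(0)=0$. All integrals below are over $[0,\infty)$.

We have $x=\hat x+\dot{\hat x}/\lambda_2$ and $y=\hat y+\dot{\hat y}/\lambda_1$. Integrating the derivative of $\|z\|^2/2$ gives

$$\int z^\top Sz=\frac{\|r_j\|^2}2+\Big(\frac1{\lambda_1}+\frac1{\lambda_2}\Big)\mathcal W,\qquad\mathcal W\triangleq\int\hat x^\top B\dot{\hat y}=-\int\dot{\hat x}^\top B\hat y.$$

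If $r_j$ lies in the range of $P$, then $\hat y(0)=\dot{\hat y}(0)=0$, and

$$\lambda_1^{-1}\ddot{\hat y}+(I+S_y/\lambda_1)\dot{\hat y}+S_y\hat y=B^\top\hat x.$$

Multiplying by $\dot{\hat y}^\top$ and integrating gives $\mathcal W=\int\dot{\hat y}^\top(I+S_y/\lambda_1)\dot{\hat y}\ge0$. If $r_j$ lies in the range of $Q$, the equation for $\hat x$ likewise gives $\mathcal W=\int\dot{\hat x}^\top(I+S_x/\lambda_2)\dot{\hat x}\ge0$. Summing in (13) proves the inequality.

In the first case, $\mathcal W=0$ forces $B^\top\hat x\equiv0$, and differentiating at $\tau=0$ gives $B^\top x(0)=0$. The vectors $x(0)$ span $\mathbb R^{M_1}$, so equality requires $B=0$. □

The stagewise schedule of [1] coincides with CD after finitely many iterations, so this lower bound also applies to it.

**Lemma 3.** *Assume (9), and let $E=\alpha_2P+\alpha_1Q$. Define $\mathcal I(w_0)=2\int_0^\infty z^\top Sz\,d\tau$ along (15), with $w(0)=w_0$ and $z(0)=Ew_0$. If $R=\sum_jr_jr_j^\top$, then*

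$$e_{\rm ITC}=e_{\rm pool}+\frac1{4\alpha_1\alpha_2}\sum_j\mathcal I(\Theta r_j)>e_{\rm pool}. \tag{17}$$

*Along these trajectories, $d=z-Ew$ satisfies*

$$\dot d=-Hd+E\Lambda w,\qquad d(0)=0. \tag{18}$$

*Proof.* Use (13) with the decomposition

$$\mathcal R=\begin{bmatrix}I\\I\end{bmatrix}R\begin{bmatrix}I\\I\end{bmatrix}^\top+\frac1{\alpha_1\alpha_2}\begin{bmatrix}\alpha_2I\\-\alpha_1I\end{bmatrix}R\begin{bmatrix}\alpha_2I\\-\alpha_1I\end{bmatrix}^\top.$$

The initial state $[r_j;r_j]$ gives $w\equiv0$ and $\int z^\top Sz=\|r_j\|^2/2$. These terms contribute $e_{\rm pool}$. The initial state $[\alpha_2r_j;-\alpha_1r_j]$ has $w(0)=\Theta r_j$ and $z(0)=E\Theta r_j$, which gives the second term. Equation (18) follows from $SE=ES$ and $NE+EN=N$. □

**Theorem 3 (ATC-ITC beats perfect observation).** *Let $R_1=R_2$ and $\lambda_1=\lambda_2=\lambda$. If $B\neq0$, then for every $\lambda>0$,*

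$$\tfrac12e_{\rm obs}=e_{\rm pool}<e_{\rm ITC}<e_{\rm obs}<e_{\rm CD}. \tag{19}$$

*If moreover $R_1=R_2=\sigma^2I$, then*

$$\frac{\lambda}{\lambda+\|S\|}\,\frac{r_\lambda}{M}\le1-\frac{e_{\rm ITC}}{e_{\rm obs}}\le\frac{\lambda}{\lambda+\nu}\,\frac{r_\lambda}{M},\qquad r_\lambda\triangleq\sum_j\frac{\beta_j^2}{1+\beta_j^2}, \tag{20}$$

*where the $\beta_j$ are the singular values of $(S_x+\frac\lambda2I)^{-1/2}B(S_y+\frac\lambda2I)^{-1/2}$.*

*Proof.* Here $\alpha_t=\frac12$, $E=\frac12I$, and $e_{\rm obs}=\frac12\operatorname{Tr}R$. Integrate the derivative of $\|z\|^2$ along (15) and use $w^\top Nw=0$. This gives

$$\mathcal I(w_0)=\tfrac14\|w_0\|^2+2\int d^\top Nw. \tag{21}$$

Put $S_\lambda=S+\frac\lambda2I$ and $H_\lambda=H^\top+\frac\lambda2I=S_\lambda-N$, and define

$$V=\int_0^\infty e^{-H_\lambda\tau}S_\lambda e^{-H_\lambda\tau}d\tau,\qquad Z=V-\tfrac12I.$$

Then $H_\lambda V+VH_\lambda=S_\lambda$, and hence $H_\lambda Z+ZH_\lambda=N$. By (15) and (18),

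$$\frac{d}{d\tau}(d^\top Zw)=-d^\top Nw+\frac\lambda2w^\top Zw.$$

Therefore $2\int d^\top Nw=-\lambda\int w^\top Yw$, where $Y=\frac12(I-V-V^\top)$. Substituting into (21) and (17) gives the identity

$$e_{\rm obs}-e_{\rm ITC}=\lambda\operatorname{Tr}(Y\Omega),\qquad\Omega=\int_0^\infty e^{-2\lambda\tau}e^{-H^\top\tau}\Theta R\Theta\,e^{-H\tau}d\tau\succ0. \tag{22}$$

It remains to find the sign of $Y$. Since $H_\lambda+H_\lambda^\top=2S_\lambda$,

$$\int e^{-H_\lambda^\top\tau}S_\lambda e^{-H_\lambda\tau}d\tau=\int e^{-H_\lambda\tau}S_\lambda e^{-H_\lambda^\top\tau}d\tau=\tfrac12I.$$

Expanding the product below therefore shows that

$$Y=\frac12\int_0^\infty e^{-\lambda\tau}\big(e^{-H\tau}-e^{-H^\top\tau}\big)^\top S_\lambda\big(e^{-H\tau}-e^{-H^\top\tau}\big)d\tau. \tag{23}$$

Thus $Y\succeq0$, and $Y=0$ only if $H=H^\top$, that is, only if $B=0$. Together with Theorem 2 and Lemma 3, this proves (19).

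For (20), multiply the equation for $V$ by $H_\lambda^{-1}$ and take traces:

$$2\operatorname{Tr}V=\operatorname{Tr}\big[(I-S_\lambda^{-1/2}NS_\lambda^{-1/2})^{-1}\big]=M-2r_\lambda.$$

Hence $\operatorname{Tr}Y=r_\lambda$. The singular values of $e^{-H\tau}$ lie in $[e^{-\|S\|\tau},e^{-\nu\tau}]$ and $R=\sigma^2I/2$, so

$$\frac{\sigma^2}{4(\lambda+\|S\|)}I\preceq\Omega\preceq\frac{\sigma^2}{4(\lambda+\nu)}I.$$

Dividing (22) by $e_{\rm obs}=M\sigma^2/4$ finishes the proof. □

The gain costs no speed at this order. System (15) is block triangular, and with equal rates its slowest mode is that of $H$. Moreover, for $\kappa=1$ and any rates, the nonlinear flow $\dot v=-\Phi(v)$ preserves $v^1=v^2$. From a common initialization, it therefore coincides with the flow of centralized gradient play.

Some balance in the noise is necessary. Take $R_1=Q+\epsilon P$ and $R_2=P+\epsilon Q$, so that the inference samples are much noisier than the others. Then $e_{\rm obs}\to0$ as $\epsilon\to0$. If $B\ne0$, however, $e_{\rm ITC}$ stays bounded away from zero, because an initial error $\hat y$ alone gives $\dot x(0)=-B\hat y$ in (13). The cost of inference described in [1] is real in that situation.

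We next allow teams with unequal amounts of data.

**Theorem 4 (Strong coupling pools the samples).** *Assume (9), and let $\alpha=\min\{\alpha_1,\alpha_2\}$. Suppose that $B$ is square, with smallest singular value $b\ge\|S\|$. Put $\theta=(\|S\|/b)^{1/3}$ and choose $\lambda_t=\theta b/\alpha_t$. Then*

$$e_{\rm pool}<e_{\rm ITC}\le\big(1+8\theta^2/\alpha^3\big)\,e_{\rm pool}. \tag{24}$$

*Proof.* Let $\gamma=\theta b$ and $L=\frac12N^{-1}$. Then $E\Lambda=\gamma I$, $\|L\|=1/(2b)$, and $\|w(\tau)\|\le e^{-\gamma\tau}\|w_0\|$. Set $\bar d=d-\gamma Lw$. Since $NL+LN=I$, equations (15) and (18) give

$$\dot{\bar d}=-H\bar d+\gamma(LS-SL+L\Lambda)w,\qquad\bar d(0)=-\gamma Lw_0.$$

Use the trajectory norm $\|f\|_S^2=2\int f^\top Sf$, for which $\|e^{-H\tau}a\|_S=\|a\|$. Variation of constants and the triangle inequality give

$$\|\bar d\|_S\le\|L\|\big(\gamma+2\|S\|+\|\Lambda\|\big)\|w_0\|=\Big(\frac\theta2+\theta^3+\frac\theta{2\alpha}\Big)\|w_0\|.$$

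Also $z=\bar d+(E+\gamma L)w$, and

$$\|(E+\gamma L)w\|_S\le(1+\tfrac\theta2)\sqrt{\|S\|/\gamma}\,\|w_0\|\le\tfrac32\theta\|w_0\|.$$

Since $\theta\le1$ and $\alpha\le\frac12$, we obtain $\mathcal I(w_0)\le(2\theta/\alpha)^2\|w_0\|^2$. Now apply (17) with $\alpha_1\alpha_2\ge\alpha/2$. □

Suppose that the agents have independent noise of a common isotropic covariance and that the $p^{(t)}$ are uniform. Then, as $b/\|S\|\to\infty$,

$$\frac{e_{\rm obs}}{e_{\rm ITC}}\to\frac{K^2}{2K_1K_2}.$$

For one agent facing $K-1$ opponents, the improvement exceeds $K/2$. That agent benefits from its opponents' samples although it sees only their strategies. The required relation $K_1\lambda_1=K_2\lambda_2$ holds automatically when $C$ is symmetric.

### 4.3. The Best Accuracy at a Given Speed

We now ask how much any linear strategy can extract from the opponent's play. Consider the games

$$F(z)=Hz-h,\qquad H=\begin{bmatrix}\nu I&bI\\-bI&\nu I\end{bmatrix}, \tag{25}$$

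with $H$ known and $h$ unknown. Let $n^1_i,n_i^2$ be additive, white, and mutually uncorrelated, each with covariance $\sigma^2I$. Here $\mathcal E(z)=\frac\nu2\|z-z^\star\|^2$. The test game of [1] has $\nu=2$ and $b=1$.

Each team now acts as one decision maker that sees the opponent's past strategies exactly. Its gradient sample at any point is equivalent to $m_i^t=h-n_i^t$. A *linear strategy* is a pair of rules

$$x=U_1m^1+V_1y,\qquad y=U_2m^2+V_2x, \tag{26}$$

started from rest. The $U_t,V_t$ are arbitrary causal time-invariant filters, written as power series in the delay $\zeta$, with $V_t(0)=0$.

We say that the strategy *has the speed of gradient play* if, without noise, it reproduces (7) from $z_{-1}=0$ for every $h$. Perfect observation is one example. ATC-ITC with one agent per team is another, for any $C$.

Let $\mathrm{AGM}$ denote the arithmetic-geometric mean. We use Gauss's formula [9]: for $u_1,u_2>0$,

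$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\vartheta}{\sqrt{u_1^2\cos^2\vartheta+u_2^2\sin^2\vartheta}}=\frac1{\mathrm{AGM}(u_1,u_2)}.$$

**Theorem 5 (Exact limit for linear strategies).** *Let $a=1-\mu(\nu+\mathrm jb)$, with $\mathrm j^2=-1$, and suppose that $|a|<1$. Among linear strategies with the speed of gradient play,*

$$\min\mathrm{ER}=\mathrm{ER}_{\rm pool}\left(1+\frac{1-|a|^2}{\mathrm{AGM}(1-|a|^2,\,|1-a^2|)}\right), \tag{27}$$

*where $\mathrm{ER}_{\rm pool}=\nu M\mu^2\sigma^2/(4(1-|a|^2))$ is the excess risk of the pooled recursion.*

*Proof. Lower bound.* Let $U=[U_1;U_2]$ and $L=\begin{bmatrix}I&-V_1\\-V_2&I\end{bmatrix}$. Solving (26) gives $z=G_1m^1+G_2m^2$, where $G_1=L^{-1}PU$ and $G_2=L^{-1}QU$. The speed requirement says that

$$G_1+G_2=G\triangleq\mu\big(I-\zeta(I-\mu H)\big)^{-1}.$$

The difference $\widetilde G=G_1-G_2$ equals $L^{-1}\Theta U$. Hence every admissible strategy obeys

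$$\det\widetilde G=\pm\det G. \tag{28}$$

Let $\|\cdot\|_2^2$ denote the sum of the squared Frobenius norms of the coefficients. The mean of $z_i$ tends to $z^\star$, so

$$\mathrm{ER}=\frac{\nu\sigma^2}2\big(\|G_1\|_2^2+\|G_2\|_2^2\big)=\frac{\nu\sigma^2}4\big(\|G\|_2^2+\|\widetilde G\|_2^2\big).$$

Since $I-\mu H$ is $|a|$ times an orthogonal matrix, $\|G\|_2^2=M\mu^2/(1-|a|^2)$. This term gives $\mathrm{ER}_{\rm pool}$.

Put $q_0=1-(1-\mu\nu)\zeta$ and $q_1=\mu b\zeta$. Let $q$ be the square root of $q_0^2+q_1^2=(1-a\zeta)(1-\bar a\zeta)$ with $q(0)=1$. It is analytic and nonzero on the closed unit disk.

If ER is finite, then $\widetilde G$ converges in the open disk. There, (28) and the arithmetic-geometric mean inequality for the squared singular values give

$$\|\widetilde G(\zeta)\|_F^2\ge M|\det G(\zeta)|^{2/M}=M\mu^2/|q(\zeta)|^2.$$

Integrate over circles whose radii tend to one. Parseval's identity yields

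$$\|\widetilde G\|_2^2\ge M\mu^2\mathcal J,\qquad\mathcal J\triangleq\frac1{2\pi}\int_{-\pi}^\pi\frac{d\omega}{|1-ae^{\mathrm j\omega}||1-\bar ae^{\mathrm j\omega}|}. \tag{29}$$

To evaluate $\mathcal J$, put $g=(1-a)/(1+a)$. Substitute $u=\tan(\omega/2)$ and then $u=|g|\tan(\vartheta/2)$:

$$\mathcal J=\frac1{\pi|1+a|^2}\int_{\mathbb R}\frac{du}{\sqrt{(|g|^2-u^2)^2+4u^2(\operatorname{Re}g)^2}}=\frac1{|1+a|^2\,\mathrm{AGM}(|g|,\operatorname{Re}g)}.$$

By homogeneity, $\mathcal J=1/\mathrm{AGM}(|1-a^2|,1-|a|^2)$.

*Attainment.* Each team privately runs gradient play on its own samples, obtaining $[x^t;y^t]=Gm^t$. It then corrects its strategy using the difference between the opponent's observed and inferred play:

$$x=x^1-\varphi\,(y-y^1),\qquad y=y^2+\varphi\,(x-x^2),\qquad\varphi=\frac{q_1}{q_0+q}. \tag{30}$$

Since $\varphi(0)=0$, this has the form (26), with $L=\begin{bmatrix}I&\varphi I\\-\varphi I&I\end{bmatrix}$ and $U=LG$. In particular, $G_1+G_2=G$. From $\varphi^2=(q-q_0)/(q+q_0)$ we obtain

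$$L^{-1}\Theta L=\frac{\Theta L^2}{1+\varphi^2}=\frac\Theta q\begin{bmatrix}q_0I&q_1I\\-q_1I&q_0I\end{bmatrix}=\frac{\mu}{q}\,\Theta G^{-1}.$$

Thus $\widetilde G=\mu\Theta/q$, and equality holds in (29). □

A determinant bound attained by a square-root filter is a familiar device in transform coding and half-whitening [10]. Here the constraint (28) comes from the fact that each team reveals only its own strategy.

Dividing (27) by $\mu$ and letting $\mu\to0$ gives

$$e_{\rm lin}=e_{\rm pool}\left(1+\frac{\nu}{\mathrm{AGM}(\nu,\sqrt{\nu^2+b^2})}\right). \tag{31}$$

For $b=0$ this equals $e_{\rm obs}$, so without coupling no strategy in the class benefits from the inference samples. For finite $b$, exact pooling is impossible. For ATC-ITC, the two bounds in (20) coincide on (25), and they give

$$e_{\rm ITC}=e_{\rm pool}\left(2-\frac{\lambda}{\nu+\lambda}\cdot\frac{4b^2}{(2\nu+\lambda)^2+4b^2}\right). \tag{32}$$

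**Corollary 1.** *For every game (25), let $s=(1+b^2/\nu^2)^{1/4}$ and choose $\lambda_1=\lambda_2=\nu(2s-1)$. Then $e_{\rm ITC}\le1.03\,e_{\rm lin}$.*

*Proof.* Two steps of the AGM iteration give $\mathrm{AGM}(1,s^2)\le(1+s)^2/4$. Hence $e_{\rm lin}/e_{\rm pool}\ge1+4/(1+s)^2$. Equation (32) gives $e_{\rm ITC}/e_{\rm pool}=1+f_1/f_2$, where

$$f_1=2s^4+4s^3+4s^2+s-2,\qquad f_2=4s^5+4s^3+4s^2-3s>0.$$

It therefore suffices to show that $(3(1+s)^2+412)f_2-100(1+s)^2f_1\ge0$. With $u=s-1\ge0$, this polynomial equals

$$u^4\big[(u-5)^2(12u+28)+48u+76\big]+539u^3+515u^2+596u+216,$$

which is positive. □

## 5. NUMERICAL ILLUSTRATION

We evaluate the closed forms for the games (25) with equal listening rates. No simulations were run.

For CD, write each coordinate pair in (14) as a complex number $x+\mathrm jy$. The moments $\pi_1=\mathbb E|z|^2$, $\pi_2=\mathbb E|\hat z|^2$, and $\pi_3=\mathbb Ez\hat z^*$ determined by (12) satisfy

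$$\nu\pi_1=\sigma^2+b\operatorname{Im}\pi_3,\qquad\pi_2=\operatorname{Re}\pi_3,\qquad(\nu+\lambda)\pi_3=\lambda\pi_1+\mathrm jb\pi_2.$$

The characteristic polynomial is $(\theta+\nu)(\theta+\lambda)-\mathrm jb\lambda$, whose roots lie in the open left half-plane exactly when $b^2\lambda<\nu(\nu+\lambda)^2$. In that case

$$e_{\rm CD}=e_{\rm obs}\Big(1-\frac{b^2\lambda}{\nu(\nu+\lambda)^2}\Big)^{-1}. \tag{33}$$

**Table 1.** First-order excess risk relative to perfect observation.

| $(\nu,b,\lambda)$ | CD | ATC-ITC | Best linear | Pooled |
|---|---|---|---|---|
| $(2,1,2/3)$ | 1.049 | 0.981 | 0.973 | 0.5 |
| $(1,1.5,1)$ | 2.286 | 0.875 | 0.864 | 0.5 |
| $(1,10,5)$ | $\infty$ | 0.629 | 0.617 | 0.5 |
| $(1,100,27)$ | $\infty$ | 0.528 | 0.519 | 0.5 |

The computations in [5] provide an independent check. As reported there, the experiment of [1] has six agents per team and one link of weight $0.02$ in each direction, so $\mu\lambda=1/300$. Table 2 compares our predictions with the values computed in [5] for the full network.

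**Table 2.** Ratio of the noise-induced error of ATC-ITC to that of CD.

| $\mu$ | $\lambda$ | From (32)–(33) | Reported in [5] |
|---|---|---|---|
| $5\times10^{-3}$ | $2/3$ | 0.935 | 0.936 |
| $10^{-3}$ | $10/3$ | 0.921 | 0.921 |
| $10^{-4}$ | $100/3$ | 0.985 | 0.985 |

Theorems 1–4 concern the term of order $\mu$. At the small noise level used in [1], the $\mathcal O(\mu^2)$ squared bias dominates the total error [5]. Our results therefore conflict with neither the plots nor the upper bounds of [1].

## 6. CONCLUSION

With fixed cross-team weights, the inference factor has no first-order effect on excess risk. With weights comparable to the step size, inference lets each team use its opponent's samples through the coupling of the game. Equally informed teams that listen at equal rates then outperform perfect observation, and strongly coupled teams of any sizes approach a fusion center. For isotropic quadratic games, a determinant identity gives the exact limit of this effect for linear strategies, and tuned ATC-ITC is within 3% of it to first order. The corresponding exact limit for general curvature and unequal teams remains open.
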